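# Optimal Rates for Combined Low- and High-Frequency Inference in Factor SV-Itô Models with Rank-Deficient Volatility Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately the daily dynamics of the factor SV-Itô model of Kim, Song and Wang (2020) can be learned from $n$ days of $m$ noisy prices on $p$ assets. The known error bound is never smaller than $n^{-1/2}+m^{-1/4}$. We observe that the volatility shock in this model has rank one. With two or more factors, the parameters therefore satisfy an exact algebraic equation at every instant.

Let $\eta$ be the noise variance and $m_*=\min\{m,(mp/\eta)^{1/2}\}$. We consider stable models with independent noise and a constant idiosyncratic spot covariance, which need not be sparse. We estimate the autoregressive coefficients, up to a change of factor basis, at the rate $(nm_*)^{-1/2}+m_*^{-1}$. Regular drifts, constant leverage and non-synchronous trading are allowed. The number of days may stay fixed, and four days suffice for a first-order model.

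With no drift, no leverage and a common sampling grid, we remove the term $m_*^{-1}$ and prove matching lower bounds. The minimax rates are then $(nm_*)^{-1/2}$ for the coefficients and $n^{-1/2}m_*^{-1/4}$ for the intercept of the factor-mimicking portfolios, with no condition linking $n$, $m$ and $p$. In this setting the first rate is attainable if and only if the rank of the shock is less than the number of factors.

## 1 Introduction

High-frequency prices measure the volatility of a past trading day with great precision. Pre-averaging (Jacod et al., 2009) and the local method of moments (Bibinger et al., 2014) recover daily integrated volatility from $m$ noisy prices at the rate $m^{-1/4}$, which is optimal for a single asset (Gloter and Jacod, 2001). Prediction also requires a description of how volatility moves between days. Unified models provide one by placing a discrete-time recursion inside an Itô process. See Kim and Wang (2016), Kim and Fan (2019), Song et al. (2021) and Song (2026).

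For a large number $p$ of assets, Kim, Song and Wang (2020), hereafter KSW, proposed the SV-Itô model. Its $r$ latent factors have daily integrated volatility matrices that follow a vector autoregression. KSW fit this autoregression to $n$ daily estimates and obtain the rate

$$n^{-1/2}+m^{-1/4}+\pi(p)/p,\tag{1.1}$$

where $\pi(p)$ measures the sparsity of the idiosyncratic volatility matrix. We know of no faster published rate for this model.

The two sample sizes enter (1.1) separately, so intraday data stop helping once $m$ exceeds $n^2$. This may look unavoidable. The autoregressive coefficients are drift parameters of a hidden diffusion, and such parameters normally require a long time span (Gloter, 2007).

We show that the two sample sizes in fact multiply. In the SV-Itô model, the spot volatility matrix minus a linear function of its past has rank one. If $r\ge2$, the $2\times2$ minors of this difference vanish whatever the hidden shock is, so each instant supplies an exact equation for the parameters. We treat shocks of any rank $\ell$, with $\ell=1$ giving the model of KSW. Write $m_*=\min\{m,(mp/\eta)^{1/2}\}$, where $\eta$ is the noise variance. For stable models with independent noise and constant idiosyncratic spot covariance, we prove the following.

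1. If $\ell<r$, a fixed number of days identifies the parameters. Up to a change of factor basis, the autoregressive coefficients can be estimated at the rate $(nm_*)^{-1/2}+m_*^{-1}$. This allows regular drifts, constant leverage and non-synchronous trading, and it needs no sparsity.
2. With no drift, no leverage and a common grid, the minimax rate for $\ell<r$ is $(nm_*)^{-1/2}$ for the coefficients. It is $n^{-1/2}m_*^{-1/4}$ for the intercept of the factor-mimicking portfolios.
3. In the same setting, the rate $(nm_*)^{-1/2}$ is impossible if $\ell\ge r$. The KSW model is thus easier to estimate with two factors than with one.

Several ingredients have precedents. Li, Todorov and Tauchen (2016) and Li and Xiu (2016) estimate parameters from pathwise restrictions involving spot volatility, over a fixed span and in fixed dimension. Gloter and Yoshida (2020) obtain fast rates for some drift parameters of directly observed degenerate diffusions. The exponent in our intercept rate is the one known for volatility of volatility (Hoffmann, 2002; Vetter, 2015; Li, Liu and Zhang, 2022). Bibinger et al. (2014) noted that correlated assets reduce the effect of noise. Our criterion is related to the fitting of quadrics to noisy points (Kukush, Markovsky and Van Huffel, 2004), and our bias correction is an iteration of the kind used by Kuk (1995). What we add is identification through the rank of the shock, the joint rates in $(n,m,p)$ with matching lower bounds, and the dichotomy at $\ell=r$.

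Section 2 presents the model and the identification result. Section 3 constructs the estimators and states the upper and lower bounds. Section 4 treats prediction, and Section 5 concludes. All proofs are in Section 6.

## 2 Unified models with rank-deficient shocks

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\xi\|_{L^b}=(E|\xi|^b)^{1/b}$. The space of symmetric $r\times r$ matrices is $\mathbb S^r$, and its dimension is $r_*=r(r+1)/2$. We put $\operatorname{sym}G=(G+G^\top)/2$. For a time $t$ in day $k$, that is, in $(k-1,k]$, we always write $s=t-k+1$. The integers $r,q,\ell\ge1$ are fixed and known. Constants $C$ do not depend on $n,m,p$ or $\eta$.

### 2.2 The SV-Itô model

The $p$ log prices satisfy

$$dX_t=\mu_t\,dt+L\sigma_t^\top dB_t+\zeta^\top dW_t,\qquad L^\top L=pI_r,\tag{2.1}$$

where $B$ and $W$ are independent standard Brownian motions. Put

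$$\Sigma_t=\sigma_t^\top\sigma_t,\qquad \Psi_k=\int_{k-1}^k\Sigma_t\,dt,\qquad \Gamma^s=\zeta^\top\zeta,\qquad \Gamma_k=L\Psi_kL^\top+\Gamma^s.$$

For an $\mathbb S^r$-valued path $x$ with daily integrals $\bar x_k$, and for $t$ in day $k$, define the weighted averages

$$P_{1,t}(x)=(1-s)\bar x_{k-1}+\int_{k-1}^t x_u\,du,\qquad P_{j,t}(x)=(1-s)\bar x_{k-j}+s\,\bar x_{k-j+1}\quad(2\le j\le q).$$

Given initial values $\Psi_0,\dots,\Psi_{1-q}$, the factor volatility solves

$$\Sigma_t=\Omega+\sum_{j=1}^qA_j\big(P_{j,t}(\Sigma)\big)+(1-s)Z_tZ_t^\top,\qquad Z_t=V^{1/2}(B^1_t-B^1_{k-1}).\tag{2.2}$$

Here $A_j(G)=\alpha_jG\alpha_j^\top$, and $B^1$ is an $r\times\ell$ matrix of independent standard Brownian motions. For $\ell=1$ this is the volatility equation of KSW, with $\Omega=\alpha_0\alpha_0^\top$ and $V=\nu^\top\nu$. To see this, substitute their identity $\Sigma_{k-1}=\Omega+\sum_jA_j(\Psi_{k-j})$.

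Equation (2.2) is a linear differential equation for $\int_{k-1}^t\Sigma_u\,du$. Solving it gives the daily autoregression

$$\Psi_k=\beta_0+\sum_{j=1}^q\beta_j(\Psi_{k-j})+\xi_k-E\xi_k,\qquad \xi_k=\int_{k-1}^k(1-s)e^{(1-s)A_1}(Z_tZ_t^\top)\,dt.\tag{2.3}$$

The $\xi_k$ are i.i.d., and with $A_{q+1}=0$,

$$\beta_0=\int_0^1e^{(1-s)A_1}\{\Omega+\ell s(1-s)V\}\,ds,\qquad \beta_j=\int_0^1e^{(1-s)A_1}\{(1-s)A_j+sA_{j+1}\}\,ds.\tag{2.4}$$

These are the parameters that KSW estimate.

Write $\theta=(\Omega,A_1,\dots,A_q)$ and $\vartheta=(\theta,V)$. We regard $\theta$ as a point of the vector space in which $\Omega\in\mathbb S^r$ and the $A_j$ are arbitrary linear maps of $\mathbb S^r$. We call $\vartheta$ *stable* if the companion matrix of $(\beta_1,\dots,\beta_q)$ has spectral radius below one. Let $\mathcal O$ be the open set of stable $\vartheta$ with $V\succ0$. We call $\vartheta\in\mathcal O$ *admissible* if $\Omega\succ0$ and each $A_j$ has the form $G\mapsto\alpha_jG\alpha_j^\top$.

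### 2.3 Identification from finitely many days

For a candidate $\theta'$, define the residual

$$R_t(\theta';x)=x_t-\Omega'-\sum_{j=1}^qA'_j\big(P_{j,t}(x)\big).$$

For $\ell<r$, let $\chi(G)$ be the sum of the principal minors of $G$ of order $\ell+1$. When $\ell=1$, this is $\{(\operatorname{tr}G)^2-\operatorname{tr}G^2\}/2$. The true residual has rank at most $\ell$, so $\chi(R_t(\theta;\Sigma))=0$ for all $t$. Put

$$n_1=1+q(q-1)r_*,\qquad n_0=n_1+q+2.$$

**Proposition 2.1.** *Let $\ell<r$ and $\vartheta\in\mathcal O$. Fix $n_1$ consecutive days after day $q$. Almost surely, $\theta$ is the only $\theta'$ for which $\chi(R_t(\theta';\Sigma))=0$ throughout these days.*

## 3 Parameter estimation

### 3.1 The observations and local volatility matrix estimators

We observe $Y_{i,t}=X_{i,t}+\epsilon_{i,t}$ at deterministic times in $(0,n]$, which may differ between assets. Fix $K\ge1$, constants $K_b$ for $b\ge2$, and a compact set $\Theta$ of admissible parameters.

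**Assumption 1.**

(a) We have $\vartheta\in\Theta$. The initial values are deterministic and positive semidefinite, with norms at most $K$.

(b) The matrices $L$ and $\zeta$ are deterministic. The rows of $L$ and the columns of $\zeta$ have norms at most $K$.

(c) The process $(B,W,B^1)$ is a Brownian motion with constant correlations in a filtration $(\mathcal F_t)$, to which $X,\mu,\sigma$ are adapted. For all $b,i,t,u$,
$$\|\mu_{i,t}\|_{L^b}\le K_b,\qquad \|\mu_{i,t}-\mu_{i,u}\|_{L^b}+\|\sigma_t-\sigma_u\|_{L^b}\le K_b|t-u|^{1/2}.$$

(d) The noises are centered, mutually independent and independent of $\mathcal F_\infty$. They satisfy $\|\epsilon_{i,t}\|_{L^b}\le K_b\eta^{1/2}$ for all $b$, with a known $\eta\in[0,1]$.

(e) Each asset is observed in every interval $(t,t+K/m]\subset(0,n]$.

**Remark 1.** Part (b) places no sparsity condition on $\Gamma^s$. Part (c) permits leverage, that is, correlation between $B^1$ and the price shocks. Its condition on $\sigma$ holds for $\sigma_t=\Sigma_t^{1/2}$, because $\Sigma_t\succeq\Omega$. When $\eta=0$ we set $m_*=m$. In all cases $m^{1/2}\le m_*\le m$.

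Take a short interval $(t,t']$, called a *cell*, and divide it into five equal windows. Let $\bar Y_{i,j}$ and $\bar t_{i,j}$ be the average price and the average observation time of asset $i$ in window $j$. Define

$$x_i=\bar Y_{i,5}-\bar Y_{i,1},\qquad x_i'=\frac{\bar Y_{i,4}-\bar Y_{i,2}}{\bar t_{i,4}-\bar t_{i,2}},\qquad \hat\gamma=\operatorname{sym}(xx'^\top).\tag{3.1}$$

The two differences share no observation, which removes the noise bias. The first spans the second for every pair of assets, which removes the bias from non-synchronous trading. Let $\hat\Gamma_k$ be the average of $\hat\gamma$ over a partition of day $k$ into $\lfloor m^{1/2}\rfloor$ equal cells.

### 3.2 Reduction to factor-mimicking portfolios

As in Tao et al. (2011) and KSW, we find the loadings from the variation of $\Gamma_k$ over days. Two days are enough. Let $\hat U$ contain $r$ leading orthonormal eigenvectors of $(\hat\Gamma_2-\hat\Gamma_1)^2$, and put

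$$U=p^{-1/2}L,\qquad H=\hat U^\top U,\qquad D=p^{-1}\hat U^\top\Gamma^s\hat U.$$

After day 2, the $r$ portfolios $p^{-1/2}\hat U^\top X$ have spot covariance

$$c_t=H\Sigma_tH^\top+D.$$

The weights in each $P_{j,t}$ sum to one. Hence, if $H$ is invertible, $c$ satisfies (2.2) exactly, with shock $HZ$ and parameter $\vartheta^H=(\theta^H,V^H)$ given by

$$A_j^H(G)=HA_j(H^{-1}GH^{-\top})H^\top,\quad V^H=HVH^\top,\quad \Omega^H=H\Omega H^\top+D-\sum_jA_j^H(D).$$

Let $\beta_j^H$ be the value of (2.4) at $\vartheta^H$. For $j\ge1$, $\beta_j^H$ is $\beta_j$ written in the new factor basis, and $\Gamma^s$ does not enter it. The intercept of the portfolios is

$$\beta_0^H=H\beta_0H^\top+D-\sum_j\beta_j^H(D).$$

Let $\mathcal H$ be the compact set of pairs $(H,D)$ in which the singular values of $H$ lie in $[1/2,1]$ and $D\in\mathbb S^r$ satisfies $\|D\|_2\le K^2$. Fix a closed ball $\mathcal B$ that contains $\theta^H$ for all $\vartheta\in\Theta$ and $(H,D)\in\mathcal H$.

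### 3.3 Estimation from vanishing minors

Suppose that $\ell<r$. Put

$$M=\big\lfloor\{m_*/(10(\ell+1)K)\}^{1/2}\big\rfloor,\qquad h=M^{-2}\asymp m_*^{-1}.$$

Divide each day after day 2 into *blocks* of length $h$, and each block into $2\ell+2$ equal cells. For each cell, compute $\hat c=p^{-1}\hat U^\top\hat\gamma\hat U$. Let $\hat c^{(a)}$ be the step function that equals, on each block, the statistic of its $a$th cell. This gives $2\ell+2$ noisy copies of the path $c$, built from disjoint data.

For a path $x$, let

$$y_t(x)=\big(1,\operatorname{vech}x_t,\operatorname{vech}P_{1,t}(x),\dots,\operatorname{vech}P_{q,t}(x)\big),$$

viewed as a column vector. Write $y_t=y_t(c)$ and $\hat y_t^{(a)}=y_t(\hat c^{(a)})$. We have $R_t(\theta';x)=\mathcal R(\theta')y_t(x)$ for a linear map $\mathcal R(\theta')$. Since $\chi$ is homogeneous of degree $\ell+1$, there is a vector $v(\theta')$, polynomial in $\theta'$, such that

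$$\chi(\mathcal R(\theta')y)=v(\theta')^\top y^{\otimes(\ell+1)}.$$

For $k\ge q+3$, define

$$S_k=\int_{k-1}^k y_t^{\otimes(\ell+1)}\big(y_t^{\otimes(\ell+1)}\big)^\top dt,\qquad T_k=\int_{k-1}^k(1-s)y_t\,dt,\qquad Q_k=\mathcal L\big(\mathcal R(\theta^H)T_k,V^H\big),$$

where $\mathcal L(G,V)=GV+VG+\operatorname{tr}(V)G+\operatorname{tr}(G)V$. We show in Section 6 that $Q_k$ is the quadratic variation $\int(dc_t)^2$ over day $k$. The first two quantities are estimated by

$$\hat S_k=\int_{k-1}^k\Big(\bigotimes_{a=1}^{\ell+1}\hat y^{(a)}_t\Big)\Big(\bigotimes_{a=\ell+2}^{2\ell+2}\hat y^{(a)}_t\Big)^{\!\top}dt,\qquad \hat T_k=\int_{k-1}^k(1-s)\hat y_t^{(1)}dt.$$

For the third, divide the day into $M$ equal *segments*. Let $d_i^{(a)}$ be the average of $\hat c^{(a)}$ over segment $i+1$ minus its average over segment $i$, and put

$$\hat Q_k=\frac32\sum_{i=1}^{M-1}\operatorname{sym}\big(d_i^{(1)}d_i^{(2)}\big).$$

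Symbols without the index $k$ denote averages over $k=q+3,\dots,n$. Since $Sv(\theta^H)=0$, we define $\hat\vartheta=(\hat\theta,\hat V)$ by

$$\hat\theta\in\arg\min_{\theta'\in\mathcal B}|\hat Sv(\theta')|,\qquad \mathcal L\big(\mathcal R(\hat\theta)\hat T,\hat V\big)=\hat Q.\tag{3.2}$$

The second equation is linear in $\hat V\in\mathbb S^r$. If it has no unique solution, we set $\hat V=I_r$. Let $\hat\beta_j$ be the value of (2.4) at $\hat\vartheta$.

All $O_p$ statements refer to $m\to\infty$. They hold uniformly over $n\ge n_0$, $p\ge r$, $\eta\in[0,1]$ and all models satisfying the stated assumptions.

**Theorem 3.1.** *Let $\ell<r$.*

*(a) Under Assumption 1, $H^\top H=I_r+O_p(m^{-1/2})$, and*

$$|\hat\theta-\theta^H|+\max_{1\le j\le q}|\hat\beta_j-\beta_j^H|=O_p\big((nm_*)^{-1/2}+m_*^{-1}\big),\tag{3.3}$$

$$|\hat V-V^H|+|\hat\beta_0-\beta_0^H|=O_p\big(n^{-1/2}m_*^{-1/4}+m_*^{-1/2}\big).\tag{3.4}$$

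*(b) In Assumption 1, replace $\zeta$ by a predictable process $\zeta_t$ with the same column bound and with $\|\zeta_t\|_2^2\le\pi(p)$. Put $D=0$. Along any sequence with $\pi(p)/p\to0$, (3.3) holds with $\pi(p)/p$ added to the rate.*

**Remark 2.** For $q=1$ we have $n_0=4$, so four days give consistent estimates. If $n=O(m_*)$, the rate (3.3) is $n^{-1/2}m^{-1/4}$ for fixed $p$ and fixed $\eta>0$. It improves to $(nm)^{-1/2}$ once $p\ge m\eta$.

**Remark 3.** As usual for latent factors, the estimates refer to a data-dependent basis, which here is asymptotically orthogonal. The difference between $\beta_0^H$ and the pure factor intercept $H\beta_0H^\top$ is $O_p(\|\Gamma^s\|_2/p)$. Under the sparsity condition of KSW this is $O_p(\pi(p)/p)$. The predictor in Section 4 uses only $\beta_0^H$.

### 3.4 Bias correction for long samples

The second terms in (3.3) and (3.4) are discretization biases. They can be removed in the following setting.

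**Assumption 2.** We have $\mu=0$ and $\sigma_t=\Sigma_t^{1/2}$, and $B^1$ is independent of $(B,W)$. Every asset is observed at the times $j/m$, $1\le j\le nm$.

Given the volatility path and the first two days, the cell statistics are then independent. Their means are $\int w(u)c_u\,du$, where $w$ is a known probability density on the cell. It is the common value of the weights $w_i$ in (6.4).

For $\vartheta'\in\mathcal O$, let $c'$ be the day-stationary solution of (2.2) with parameter $\vartheta'$. Compute $\hat S_k,\hat T_k,\hat Q_k$ with each cell statistic replaced by $\int wc'$. Subtract the values of $S_k,T_k,Q_k$ for $(c',\vartheta')$, and take expectations. This defines a known function

$$\kappa(\vartheta')=(\kappa_S,\kappa_T,\kappa_Q)(\vartheta').$$

Put $\kappa=0$ outside $\mathcal O$. Start from $\hat\vartheta^{(0)}=\hat\vartheta$, and obtain $\hat\vartheta^{(i+1)}$ by applying (3.2) to $(\hat S,\hat T,\hat Q)-\kappa(\hat\vartheta^{(i)})$. Let $\tilde\vartheta$ be the result after $\lceil\log_2n\rceil+1$ steps, and let $\tilde\beta_j$ be the corresponding coefficients.

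**Theorem 3.2.** *Let $\ell<r$. Under Assumptions 1 and 2,*

$$|\tilde\theta-\theta^H|+\max_{1\le j\le q}|\tilde\beta_j-\beta_j^H|=O_p\big((nm_*)^{-1/2}\big),$$

$$|\tilde V-V^H|+|\tilde\beta_0-\beta_0^H|=O_p\big(n^{-1/2}m_*^{-1/4}\big).$$

### 3.5 Minimax lower bounds

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, with $N(0,\eta)$ noise and $X_0=0$. Suppose that $L$, $\Gamma^s$ and the initial values are known. Suppose also that $\Theta$ contains a neighborhood, in the coordinates $(\Omega,\alpha_1,\dots,\alpha_q,V)$, of a point at which some $\alpha_j\ne0$. There is $c_0>0$ such that the following hold for all large $m$ and all $n\ge1$, $p\ge r$ and $\eta\in[0,1]$. The infima are over all estimators.*

*(a)* $\displaystyle\inf_{\check\beta}\sup_{\vartheta\in\Theta}P\Big(\max_{1\le j\le q}|\check\beta_j-\beta_j|\ge c_0(nm_*)^{-1/2}\Big)\ge\frac14.$

*(b)* $\displaystyle\inf_{\check\beta}\sup_{\vartheta\in\Theta}P\big(|\check\beta_0-\beta_0|\ge c_0n^{-1/2}m_*^{-1/4}\big)\ge\frac14.$

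*(c) If $\ell\ge r$, then (a) holds for every $c_0>0$, once $m$ exceeds a threshold that depends on $c_0$.*

**Remark 4.** When $L$ and $\Gamma^s$ are known, $H$ and $D$ can be computed from the data. An estimator of $\beta_j^H$ then gives an estimator of $\beta_j$ with the same rate. Thus both rates in Theorem 3.2 are minimax. Over the wider class of Assumption 1, (3.3) is minimax when $n=O(m_*)$, and (3.4) is minimax when $n=O(m_*^{1/2})$. Part (c) shows that the condition $\ell<r$ is necessary.

## 4 Prediction of the large volatility matrix

Put $\hat C_k=p^{-1}\hat U^\top\hat\Gamma_k\hat U$. We add the predicted change in factor volatility to the latest daily estimate:

$$\tilde\Gamma_{n+1}=\hat\Gamma_n+p\,\hat U\Big\{\hat\beta_0+\sum_{j=1}^q\hat\beta_j(\hat C_{n+1-j})-\hat C_n\Big\}\hat U^\top.$$

**Corollary 4.1.** *Let $\ell<r$. Under Assumption 1,*

$$p^{-1}\big|\tilde\Gamma_{n+1}-E(\Gamma_{n+1}\mid\mathcal F_n)\big|=O_p\big(m^{-1/4}+n^{-1/2}m_*^{-1/4}\big).$$

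**Remark 5.** The predictor is consistent for fixed $n\ge n_0$ and any $p$, without sparsity or thresholding. The loss is the root mean square error per entry. It differs from the relative Frobenius loss of KSW, for which we make no claim.

## 5 Conclusion

When volatility shocks are rank deficient, the SV-Itô model carries far more information about its daily dynamics than the daily autoregression reveals. A fixed number of days identifies the parameters, and the numbers of days and of intraday observations enter the optimal rates as a product.

The gain relies on the intraday equation (2.2). The estimators of KSW need only the daily autoregression, so they remain useful when that equation is in doubt. Our results are theoretical and concern rates. They do not give limit distributions, the exact rate for $\ell\ge r$, or the optimal rate under leverage when $n$ is much larger than $m_*$.

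## 6 Proofs

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the noises up to time $t$, and put $E_t=E(\cdot\mid\mathcal G_t)$. For a random quantity, $O(x)$ means that each $L^b$ norm is at most $C_bx$.

Suppose that $x_t=\sum_jA_j(P_{j,t}(x))+F_t$, with initial values of norm at most $\iota$. Solving within each day as in (2.3) and using stability gives, for $t$ in day $k$,

$$|x_t|\le|F_t|+C\rho^k\iota+C\sum_{i=1}^k\rho^{k-i}\int_{i-1}^i|F_u|\,du.\tag{6.1}$$

Here $C$ and $\rho<1$ are uniform on compact subsets of $\mathcal O$. In particular, $\Sigma_t=O(1)$. Within a day, Itô's formula gives

$$d\Sigma_t=b_t\,dt+(1-s)(Z_t\,dZ_t^\top+dZ_t\,Z_t^\top),\qquad b_t=O(1),\quad b_u-b_t=O(|u-t|^{1/2}).\tag{6.2}$$

Thus $\Sigma_u-\Sigma_t=O((u-t)^{1/2})$ and $E_t\Sigma_u-\Sigma_t=O(u-t)$ for $t\le u$ in the same day.

We also use a compactness fact. Let $\lambda(z)$ be a random continuous function on a compact metric space, with $\lambda(z)>0$ almost surely for each $z$. Then

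$$\lim_{\varepsilon\downarrow0}\sup_zP(\lambda(z)\le\varepsilon)=0.\tag{6.3}$$

Otherwise there would be $z_i\to z$ and $\varepsilon_i\to0$ with $P(\lambda(z_i)\le\varepsilon_i)$ bounded away from zero. This contradicts $\lambda(z_i)\to\lambda(z)>0$.

### 6.1 Proof of Proposition 2.1

**Lemma 6.1.** *(a) For every nonzero polynomial $f$ on $\mathbb S^r$, $P(f(\xi_k)=0)=0$.*

*(b) Outside a single null set, the following holds. If $f(t,z)$ is a polynomial in $z$ with coefficients that are $C^1$ in $t$, and $f(t,Z_t)=0$ throughout a day, then all its coefficients vanish throughout that day.*

*Proof.* (a) Write $\xi_k=\xi(Z)$, a quadratic function of the day's path. Choose vectors $v_1,\dots,v_{r_*}$ such that the $v_iv_i^\top$ form a basis of $\mathbb S^r$. Choose smooth functions $\phi_i$ with disjoint supports in $(0,\varepsilon)$ and $\int\phi_i^2=1$. Let $z^i$ be the path with first column $\phi_iv_i$ and all other columns zero.

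For small $\varepsilon$, $\xi(z^i)$ is close to $v_iv_i^\top$, so these matrices are linearly independent. Since $\xi(\sum_ix_iz^i)=\sum_ix_i^2\xi(z^i)$, the values of $\xi$ on these paths contain an open set. One of the paths, say $z$, therefore has $f_{\rm top}(\xi(z))\ne0$, where $f_{\rm top}$ is the top homogeneous part of $f$.

As $z$ lies in the Cameron–Martin space, we can write $Z=xz+Z'$, where $x$ is a nondegenerate normal variable independent of $Z'$. Given $Z'$, $f(\xi(Z))$ is a polynomial in $x$ with leading coefficient $f_{\rm top}(\xi(z))$. It has finitely many zeros, which proves (a).

(b) Almost surely, $\operatorname{vec}Z$ has quadratic covariation $s(I_\ell\otimes V)$ along dyadic partitions. For such a path and any $C^1$ function $f$, the path $f(t,Z_t)$ has quadratic variation

$$\int\nabla_zf(t,Z_t)^\top(I_\ell\otimes V)\nabla_zf(t,Z_t)\,dt$$

(Föllmer, 1981). If $f(t,Z_t)$ vanishes identically, so does each partial derivative in $z$ along the path. Induction on the degree completes the proof. ∎

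We prove Proposition 2.1 in a stronger form. Take $c=H\Sigma H^\top+D$ for any $(H,D)\in\mathcal H$. Let $u=(u_0,\dots,u_q)$ be a unit vector in the space of $\theta$, and let $\tau\ge0$. Put

$$\Lambda_t=u_0+\sum_ju_j(P_{j,t}(c)),\qquad f(t,z)=\tau^{-1}\chi\big((1-s)zz^\top-\tau\Lambda_t\big).$$

Since $\chi(zz^\top)=0$, $f$ is a polynomial in $\tau$ and is also defined at $\tau=0$. Moreover,

$$\tau f(t,HZ_t)=\chi\big(R_t(\theta^H+\tau u;c)\big).$$

**Claim.** *Almost surely, there is no choice of $(H,D,u,\tau)$ for which $f(t,HZ_t)$ vanishes throughout the $n_1$ days.*

Suppose that there is such a choice. By Lemma 6.1(b), $f(t,\cdot)$ is the zero polynomial. For $z$ of full column rank, its part of degree $2\ell$ equals

$$-(1-s)^\ell\det(z^\top z)\operatorname{tr}(\Lambda_t\Pi_z),$$

where $\Pi_z$ projects onto the orthogonal complement of the columns of $z$. Indeed, $\chi$ is invariant under orthogonal conjugation, and its derivative at $\operatorname{diag}(\lambda_1,\dots,\lambda_\ell,0,\dots,0)$ in the direction $\Lambda$ is $\lambda_1\cdots\lambda_\ell\sum_{i>\ell}\Lambda_{ii}$.

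It follows that any $r-\ell$ eigenvalues of $\Lambda_t$ sum to zero. Because $1\le r-\ell<r$, all eigenvalues are equal, and so $\Lambda_t=0$.

Differentiating in $t$ shows that $u_1(c_t)$ is constant within each day. Now $c_t$ is a $C^1$ function plus $(1-s)HZ_tZ_t^\top H^\top$. Lemma 6.1(b) gives $u_1(zz^\top)=0$ for all $z$, so $u_1=0$. At the start of each of the $n_1$ days we then have

$$u_0+\sum_{j\ge2}u_j(H\Psi_{k-j}H^\top+D)=0.$$

To conclude that $u=0$, it suffices to show that the vectors $(1,\Psi_{k-2},\dots,\Psi_{k-q})$ almost surely span their space, which has dimension $1+(q-1)r_*$. This event does not depend on $(H,D,u,\tau)$.

Select $1+(q-1)r_*$ of the days, spaced $q$ apart. For a selected day $k$, the earlier selected vectors are known at time $k-q-1$. If they do not span, choose a nonzero linear functional that annihilates them. Its value at the new vector is either a nonzero constant or involves a latest matrix $\Psi_i$ with $i\ge k-q$. By (2.3) and Lemma 6.1(a), this value is almost surely nonzero. Each selected vector therefore raises the dimension by one.

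Thus $u=0$, a contradiction. This proves the Claim. Proposition 2.1 is the case $H=I_r$, $D=0$. ∎

**Lemma 6.2.** *Let $\ell<r$ and let Assumption 1(a) hold. For each $\varepsilon>0$ there is $\lambda_0>0$ such that, for every $n\ge n_0$, with probability at least $1-\varepsilon$,*

$$v(\theta')^\top Sv(\theta')\ge\lambda_0|\theta'-\theta^H|^2\qquad\text{for all }\theta'\in\mathcal B,\ (H,D)\in\mathcal H.$$

*Proof.* For a group of $n_1$ consecutive days, let $\lambda$ be the minimum of $\int f(t,HZ_t)^2dt$ over $(H,D)\in\mathcal H$, $|u|=1$ and $0\le\tau\le\operatorname{diam}\mathcal B$. By the Claim, $\lambda>0$ almost surely.

Restart (2.2) $q$ days before the group. For a fixed subsequent Brownian path, $\lambda$ is continuous in $\vartheta$ and in the restarting values. These values are $O(1)$ and independent of that path. By (6.3), there is $\lambda_1>0$ with $P(\lambda\le\lambda_1)\le\varepsilon/2$ for all groups and parameters.

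The days $q+3,\dots,n$ contain $\lfloor(n-q-2)/n_1\rfloor\ge1$ disjoint groups. By Markov's inequality, with probability at least $1-\varepsilon$, at least half of them have $\lambda>\lambda_1$. Since $v(\theta')^\top Sv(\theta')$ is the time average of $\chi(R_t(\theta';c))^2$, we may take $\lambda_0=\lambda_1/(4n_1)$. ∎

### 6.2 Proof of Theorem 3.1

**Lemma 6.3.** *For a cell $(t,t']$ of Section 3.3,*

$$\hat c=O(1),\qquad E_t\hat c=c_t+O(h),\qquad E_t\{\hat c\otimes(B^1_{t'}-B^1_t)\}=O(h).$$

*Moreover, $p^{-1}|\hat\Gamma_k-\Gamma_k|=O(m^{-1/4})$ for each $k$.*

*Proof.* The noise-free parts of $x_i$ and $x_i'$ are

$$\int g_i(u)\,dX_{i,u}\qquad\text{and}\qquad\int w_i(u)\,dX_{i,u}.\tag{6.4}$$

Here $0\le g_i\le1$, and $g_i=1$ on windows 2–4. The function $w_i$ is a probability density on these three windows, bounded by $C/h$. Thus $g_iw_{i'}=w_{i'}$ for all $i,i'$.

By the Burkholder–Davis–Gundy inequality, the two integrals are $O(h^{1/2})$ and $O(h^{-1/2})$. The same orders hold after applying $p^{-1/2}\hat U^\top$, because $|\hat U^\top x|\le|x|$.

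Each window contains at least $mh/C$ observations of each asset. Conditionally on $\hat U$, the Marcinkiewicz–Zygmund inequality shows that the noise in $p^{-1/2}\hat U^\top x$ is

$$O\big(\{\eta/(pmh)\}^{1/2}\big)=O(h^{1/2}).$$

Likewise, the noise in $p^{-1/2}\hat U^\top x'$ is $O(h^{-1/2})$. Hence $\hat c=O(1)$.

Every term of $xx'^\top$ that contains noise has mean zero given $\mathcal F_\infty\vee\mathcal G_t$. For the other two bounds we may therefore ignore the noise. It is enough to prove them for each entry of $xx'^\top$, since $|p^{-1}\hat U^\top G\hat U|\le p^{-1}|G|$.

Write $\gamma_u=L\Sigma_uL^\top+\Gamma^s$. The product of the martingale parts of $x_i$ and $x'_{i'}$ has conditional mean

$$\int w_{i'}(u)E_t\gamma_{ii',u}\,du=\gamma_{ii',t}+O(h).$$

The product of the drift parts is $O(h)$. In the mixed products, replacing $\mu_u$ by $\mu_t$ costs $O(h)$ and leaves a conditionally centered term. This proves the second bound.

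For the third bound, drop the drift and replace $\sigma_u$ by $\sigma_t$. This changes $x_ix'_{i'}$ by $O(h^{1/2})$, and so changes its product with $B^1_{t'}-B^1_t$ by $O(h)$. What remains is a third moment of a centered Gaussian vector, which is zero.

Finally, take cells of length of order $m^{-1/2}$. The same calculations show that each entry of $\hat\gamma$ is $O(1)$, with conditional mean $\gamma_{ii',t}+O(m^{-1/2})$. Burkholder's inequality and (6.2) give the bound for $\hat\Gamma_k$. ∎

**Lemma 6.4.** *Let $t_0\ge2$ be a block endpoint. Let $a$ range over a subset of $\{1,\dots,2\ell+2\}$, and let $u_a\in(t_0,t_0+q+1]$. Then*

$$E_{t_0}\Big(\bigotimes_a\hat c^{(a)}_{u_a}-\bigotimes_ac_{u_a}\Big)=O(h).$$

*Proof.* On the closed interval $[k-1,k]$, define the state

$$\mathcal X_t=\Big(V^{1/2}(B^1_t-B^1_{k-1}),\ \int_{k-1}^t\Sigma_u\,du,\ \Psi_{k-1},\dots,\Psi_{k-q}\Big).$$

Let $t\le t'$ lie in this interval. For $u\in[t',t'+q+1]$, solving (2.2) expresses $\Sigma_u$ as a polynomial of degree at most two in $\mathcal X_{t'}$. Its coefficients are $O(1)$ and independent of $\mathcal G_{t'}$.

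Let $\Upsilon$ be a product of boundedly many entries of $c$ at such times $u$. Then $E_{t'}\Upsilon=\varphi(\mathcal X_{t'})$, where $\varphi$ is a polynomial of bounded degree with bounded, $\mathcal G_2$-measurable coefficients. Taylor's formula gives

$$\varphi(\mathcal X_{t'})=\varphi(\mathcal X_t)+\langle\varphi_1,B^1_{t'}-B^1_t\rangle+O(t'-t),$$

where $\varphi_1=O(1)$ is $\mathcal G_t$-measurable. Combining this with (6.2), we obtain

$$E_t\{(c_{t'}-c_t)\Upsilon\}=O(t'-t).\tag{6.5}$$

If $(t,t']$ is a cell, combining it with Lemma 6.3 gives

$$E_t\{(\hat c-c_t)\Upsilon\}=O(h).\tag{6.6}$$

The cells in the lemma are distinct, because the indices $a$ are distinct. Starting with the latest cell, replace each statistic by the value of $c$ at the left endpoint of its cell. At each step the earlier factors are $\mathcal G_t$-measurable and $O(1)$. By (6.6), each step costs $O(h)$.

Next move each time to $u_a$. Each move has length at most $h$ and stays in the closure of one block. Split it at the times of the other factors and apply (6.5) to each piece. The total cost is again $O(h)$. ∎

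**Lemma 6.5.** *For $k\ge q+3$,*

$$\hat S_k-S_k=O(h^{1/2}),\qquad E_{k-q-1}(\hat S_k-S_k)=O(h).$$

*The same bounds hold for $\hat T_k-T_k$. They hold for $\hat Q_k-Q_k$ with $h^{1/2}$ in place of $h$.*

*Proof.* Each entry of $S_k$ is the integral, against a probability measure, of a product of entries of $c$ at times in $(k-q-1,k]$. The corresponding entry of $\hat S_k$ is the same integral, with a different copy $\hat c^{(a)}$ in each factor. Lemma 6.4 gives the conditional bound.

For the first bound, let $\underline t$ be the left endpoint of the block containing $t$. Let $e_t^{(a)}$ be $\hat c_t^{(a)}$ minus its conditional mean at the start of its cell. Then $\hat c^{(a)}_t=c_{\underline t}+e^{(a)}_t+O(h^{1/2})$. By Burkholder's inequality, the integral of $e^{(a)}$ over any subinterval of a day is $O(h^{1/2})$. Hence

$$\hat y_t^{(a)}=y_{\underline t}+(0,\operatorname{vech}e_t^{(a)},0,\dots,0)+O(h^{1/2}).$$

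Discard the remainders and expand the product in $\hat S_k$. The term without errors gives $S_k+O(h^{1/2})$. Every other term is centered given $\mathcal G_{\underline t}$, as is seen by conditioning at the start of the last cell that it involves. Its integral is an average of $h^{-1}$ martingale differences of size $O(1)$, and so is $O(h^{1/2})$. The proof for $T_k$ is the same.

We turn to $Q_k$. The columns of $Z$ are independent, each with covariance rate $V$. Expanding the matrix square gives

$$(Z\,dZ^\top+dZ\,Z^\top)^2=\mathcal L(ZZ^\top,V)\,dt.$$

Thus $(dc_t)^2=\psi_t\,dt$, where $\psi_t=(1-s)^2\mathcal L(HZ_tZ_t^\top H^\top,V^H)$, and $Q_k=\int_{k-1}^k\psi_t\,dt$. Within a day, $E_t\psi_u=\psi_t+O(u-t)$.

Put $\Delta=1/M=h^{1/2}$, and let $t_i$ be the start of segment $i$. The analogue of $d_i^{(a)}$ for the true path is $d_i=\int\phi_i\,dc$. Here $\phi_i$ is the tent function of height one on $[t_i,t_i+2\Delta]$, so that $\int\phi_i^2=2\Delta/3$. Freezing the drift in (6.2) at $t_i$ and using the Itô isometry gives

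$$E_{t_i}d_i^2=\tfrac23\Delta\psi_{t_i}+O(\Delta^2).$$

By Lemma 6.4, $E_{t_i}(d_i^{(1)}d_i^{(2)}-d_i^2)=O(\Delta^2)$. Each segment contains $M$ blocks, so Burkholder's inequality gives $d_i^{(a)}=O(\Delta^{1/2})$. Consequently,

$$\tfrac32\operatorname{sym}(d_i^{(1)}d_i^{(2)})-\int_{t_i}^{t_i+\Delta}\psi_t\,dt$$

is $O(\Delta)$, is measurable at time $t_i+2\Delta$, and has conditional mean $O(\Delta^2)$ at time $t_i$. Sum over even and odd $i$ separately. The total is $O(\Delta^{1/2})$, with conditional mean $O(\Delta)$. The omitted last segment contributes $O(\Delta)$. ∎

*Proof of Theorem 3.1(a).* By (2.3) and Lemma 6.1(a), applied conditionally on day 1, $\det(\Psi_2-\Psi_1)\ne0$ almost surely. By (6.3), $(\Psi_2-\Psi_1)^{-1}=O_p(1)$. Lemma 6.3 gives

$$p^{-1}(\hat\Gamma_2-\hat\Gamma_1)=U(\Psi_2-\Psi_1)U^\top+O(m^{-1/4}).$$

By Weyl's inequality, the $r$ eigenvalues of the left side that belong to $\hat U$ have reciprocals of order $O_p(1)$. Multiplying by $I-UU^\top$ on the left and by $\hat U$ on the right gives $(I-UU^\top)\hat U=O_p(m^{-1/4})$. Therefore

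$$H^\top H=I_r+O_p(m^{-1/2}),\qquad \hat UH=U+O_p(m^{-1/4}).\tag{6.7}$$

Also $\|D\|_2\le p^{-1}\operatorname{tr}\Gamma^s\le K^2$. So $(H,D)\in\mathcal H$ with probability tending to one.

The variables $\hat S_k-S_k-E_{k-q-1}(\hat S_k-S_k)$ are uncorrelated at lags above $q$, and likewise for $T$ and $Q$. Lemma 6.5 yields

$$|\hat S-S|+|\hat T-T|=O_p\big((h/n)^{1/2}+h\big),\qquad |\hat Q-Q|=O_p\big(n^{-1/2}h^{1/4}+h^{1/2}\big).\tag{6.8}$$

It remains to see how (3.2) responds to errors in its inputs. Work on the event of Lemma 6.2, with $(H,D)\in\mathcal H$. Let $(\theta',V')$ be the output for arbitrary inputs $(S',T',Q')$. Since $Sv(\theta^H)=0$ and $\theta'$ is a minimizer,

$$|Sv(\theta')|\le|S'v(\theta^H)|+C|S'-S|\le C|S'-S|.$$

Moreover,

$$\lambda_0|\theta'-\theta^H|^2\le\{v(\theta')-v(\theta^H)\}^\top Sv(\theta')\le C|\theta'-\theta^H|\,|Sv(\theta')|.$$

Hence, with a constant that depends on $\lambda_0$,

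$$|\theta'-\theta^H|\le C|S'-S|.\tag{6.9}$$

For $G\succeq0$ with $G\ne0$, the map $\mathcal L(G,\cdot)$ is invertible on $\mathbb S^r$. Indeed, in a basis where $G=\operatorname{diag}(g_i)$, the equation $\mathcal L(G,V)=0$ reads

$$(g_i+g_j+\operatorname{tr}G)V_{ij}=-\operatorname{tr}(V)\,g_i\,1_{\{i=j\}}.$$

Solving for the diagonal and summing gives $\operatorname{tr}V=0$, and then $V=0$. By compactness and homogeneity, the inverse has norm at most $C/\operatorname{tr}G$.

Apply this to $G=\mathcal R(\theta^H)T\succeq0$. Its trace is at least a positive constant times the average of the positive i.i.d. variables $\int_{k-1}^k(1-s)^2|B^1_t-B^1_{k-1}|^2dt$. So $1/\operatorname{tr}G=O_p(1)$, while $T=O(1)$. On an event of probability arbitrarily close to one, we conclude that

$$|V'-V^H|\le C\big(|S'-S|+|T'-T|+|Q'-Q|\big)\tag{6.10}$$

whenever the sum on the right is below a fixed positive constant.

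Combining (6.8)–(6.10) with the smoothness of (2.4) proves (3.3) and (3.4). ∎

*Proof of Theorem 3.1(b).* Put $\varpi=\pi(p)/p$. The idiosyncratic part of $E_t\hat\gamma$ is

$$\operatorname{sym}\int E_t(\zeta_u^\top\zeta_u)\operatorname{diag}(w_i(u))\,du,$$

which has spectral norm at most $C\pi(p)$. Hence $E_t\hat c=H\Sigma_tH^\top+O(h+\varpi)$. Similarly, $p^{-1}\hat\Gamma_k=U\Psi_kU^\top+O(m^{-1/4}+\varpi)$ in spectral norm. So $(H,0)\in\mathcal H$ with probability tending to one.

The idiosyncratic parts of $p^{-1/2}\hat U^\top x$ and $p^{-1/2}\hat U^\top x'$ are $O((\varpi h)^{1/2})$ and $O((\varpi/h)^{1/2})$. They contribute $O((\varpi h)^{1/2})=O(h+\varpi)$ to the third bound of Lemma 6.3. Thus Lemma 6.4, and both bounds for $S_k$ in Lemma 6.5, hold with $\varpi$ added. Averaging over days and applying (6.9) proves the claim. ∎

### 6.3 Proof of Theorem 3.2

*Step 1: $\kappa$ has a small Lipschitz constant.* Fix a compact subset of $\mathcal O$ that contains a fixed neighborhood of all $\vartheta^H$ with $\vartheta\in\Theta$ and $(H,D)\in\mathcal H$.

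The proof of (6.5) uses only the linear equation (2.2). It therefore applies to the stationary solution $c'$ at every parameter in this set, even if $c'$ is not positive semidefinite. So Lemma 6.4 holds with $\int wc'$ in place of the cell statistics, and the conditional bounds in Lemma 6.5 follow as before. This gives

$$|\kappa_S|+|\kappa_T|\le Ch,\qquad|\kappa_Q|\le Ch^{1/2}.$$

By (2.3), the stationary daily integrals are geometrically convergent series whose terms are smooth in the parameter. Thus $c'$ is smooth in the parameter. Its derivatives solve the differentiated versions of (2.2). By (6.1), those of order at most two are $O(1)$, with increments $O(|t-u|^{1/2})$ within a day. Each of the $M-1$ products in the statistic for $Q_k$ then has derivatives of size $O(1/M)$. It follows that the second derivatives of all components of $\kappa$ are bounded uniformly in $h$.

For any component $g$ of $\kappa$ and small $\varepsilon$, Taylor's formula gives $|\nabla g|\le2\varepsilon^{-1}\sup|g|+C\varepsilon$. Take $\varepsilon=h^{1/2}$ or $\varepsilon=h^{1/4}$. For $\vartheta'$ in a fixed smaller ball around $\vartheta^H$, we obtain

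$$|\kappa_S(\vartheta')-\kappa_S(\vartheta^H)|\le Ch^{1/2}|\vartheta'-\vartheta^H|,\qquad|\kappa(\vartheta')-\kappa(\vartheta^H)|\le Ch^{1/4}|\vartheta'-\vartheta^H|.\tag{6.11}$$

*Step 2: the centered errors average out.* Work on the $\mathcal G_2$-measurable event $(H,D)\in\mathcal H$, and put $\mathcal E_k=\hat S_k-S_k-\kappa_S(\vartheta^H)$. Lemma 6.5 gives $\mathcal E_k=O(h^{1/2})$. We claim that, for $q<j\le k-2$,

$$E_{k-j}\mathcal E_k=O(\min\{h,\rho^j\}).\tag{6.12}$$

The bound $h$ follows from Lemma 6.5 and Step 1.

For the other bound, condition also on the whole path of $B^1$. The cell statistics are then independent, and $\hat S_k$ is affine in each of them. So each may be replaced by its conditional mean $\int wc$.

Let $\Sigma^\circ$ be the stationary solution driven by $B^1$ after time $k-j$, and by an independent copy before that time. Put $c^\circ=H\Sigma^\circ H^\top+D$. By (6.1), $c-c^\circ$ and its time derivative are $O(\rho^j)$ on days $k-q,\dots,k$. Replacing $c$ by $c^\circ$ therefore costs $O(\rho^j)$. After this replacement, the conditional mean is zero by the definition of $\kappa_S$. This proves (6.12).

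Expanding the square of the average of the $\mathcal E_k$ gives

$$E|\hat S-S-\kappa_S(\vartheta^H)|^2\le\frac Cn\Big(h+h^{1/2}\sum_{j\ge1}\min\{h,\rho^j\}\Big)\le\frac{Ch}n,$$

where the expectation is restricted to the event above. The same argument applies to $T$. It applies to $Q$ with $h^{1/2}$ in place of $h$, where the bound on the time derivative controls the cost of replacing $c$ by $c^\circ$.

*Step 3: iteration.* Let $a_n=n^{-1/2}h^{1/4}$ and $\varepsilon_i=|\hat\vartheta^{(i)}-\vartheta^H|$. We work on an event of probability arbitrarily close to one, with $m$ large. Theorem 3.1 gives $\varepsilon_0\le Ch^{1/4}$. Step 2 and (6.9)–(6.11) give

$$\varepsilon_{i+1}\le Ca_n+Ch^{1/4}\varepsilon_i\le Ca_n+\varepsilon_i/2.$$

By induction, all iterates stay in the region where (6.10) and (6.11) apply. After $\lceil\log_2n\rceil$ steps, $\varepsilon_i\le Ca_n$. At the last step, (6.9) and the first bound in (6.11) give

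$$|\tilde\theta-\theta^H|\le C\{(h/n)^{1/2}+h^{1/2}a_n\}\le C(h/n)^{1/2}.$$

The bounds for the $\tilde\beta_j$ follow from (2.4). ∎

### 6.4 Proof of Theorem 3.3

Let $P_0$ and $P_1$ be the laws of the data under $\vartheta_0,\vartheta_1\in\Theta$. We write TV for total variation distance and KL for Kullback–Leibler divergence.

**Lemma 6.6.** *Let $(Z,\Sigma)$ follow (2.2) under $\vartheta_0$. Let $\tilde Z$ be any process on the same space that is continuous within each day. Let $\tilde\Sigma$ solve (2.2) with coefficients $\theta_1$ and shock $\tilde Z$. Let $\mathcal K$ be the KL divergence of the law of $\tilde Z$ from the law of the shock under $\vartheta_1$. Then*

$$\mathrm{TV}(P_0,P_1)\le C\Big(m_*\,E\int_0^n|\tilde\Sigma_t-\Sigma_t|^2dt\Big)^{1/2}+\mathcal K^{1/2}.$$

*Proof.* Let $\tilde P$ be the law of data generated with volatility $\tilde\Sigma$ and independent price shocks. By data processing and Pinsker's inequality, $\mathrm{TV}(\tilde P,P_1)\le\mathcal K^{1/2}$. By convexity, it remains to show that the divergence between the data laws for two fixed paths is at most $Cm_*\int|\tilde\Sigma-\Sigma|^2$. Both paths are bounded below by $\omega I_r$, for some $\omega>0$ that depends only on $\Theta$.

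Removing the independent idiosyncratic process can only increase the divergence. The statistics $p^{-1}L^\top Y_{j/m}$ are then sufficient. They equal the factors plus $N(0,(\eta/p)I_r)$ noise. Their increments are centered Gaussian, with covariance

$$\mathcal C=\operatorname{diag}\Big(\int_{(j-1)/m}^{j/m}\Sigma_t\,dt\Big)+\frac\eta p\,J\otimes I_r.$$

Here $x^\top Jx=\sum_{j=1}^{nm}(x_j-x_{j+1})^2$, with $x_{nm+1}=0$.

Define $\tilde{\mathcal C}$ in the same way from $\tilde\Sigma$. Let $\mathcal D=\tilde{\mathcal C}-\mathcal C$, with diagonal blocks $\mathcal D_j$, and put $G=\{(\omega/m)I+(\eta/p)J\}^{-1}$. Both $\mathcal C^{-1}$ and $\tilde{\mathcal C}^{-1}$ are at most $G\otimes I_r$. The sum of the two directed divergences is therefore

$$\frac12\operatorname{tr}(\mathcal C^{-1}\mathcal D\tilde{\mathcal C}^{-1}\mathcal D)\le\frac12\sum_{i,j}G_{ij}^2\operatorname{tr}(\mathcal D_i\mathcal D_j)\le\frac12\Big(\max_i\sum_jG_{ij}^2\Big)\sum_j|\mathcal D_j|^2.$$

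The matrix $G^{-1}$ has nonpositive off-diagonal entries and row sums at least $\omega/m$. So $G$ has nonnegative entries and row sums at most $m/\omega$.

Telescoping gives $x_i^2\le2|x|(x^\top Jx)^{1/2}$. Together with $x_i^2\le|x|^2$, this shows that $x_i^2\le Cm_*\,x^\top G^{-1}x$ for all $x$. Hence $G_{ii}\le Cm_*$. Since $G$ is positive definite, all its entries obey the same bound, and so $\sum_jG_{ij}^2\le Cmm_*$. Finally, $\sum_j|\mathcal D_j|^2\le m^{-1}\int_0^n|\tilde\Sigma_t-\Sigma_t|^2dt$. ∎

Let $\vartheta_0$ be the point in the theorem. Suppose that $\mathrm{TV}(P_0,P_1)\le1/2$ and that the two targets are at least $2\varepsilon$ apart. Then any estimator errs by at least $\varepsilon$ with probability at least $1/4$ under one of the two laws. In each part below $\delta\to0$ as $m\to\infty$, so the alternative lies in $\Theta$ for large $m$.

*Part (a).* Replace every $A_j$ by $(1+\delta)A_j$. Each $A_j$ preserves positive semidefiniteness. Expanding the exponential in (2.4) therefore shows that $\beta_j(I_r)$ increases by at least $\delta A_j(I_r)/2$. So the coefficients move by at least $\delta/C$.

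Take $\tilde Z=Z$. Then $\mathcal K=0$, and (6.1) gives $\tilde\Sigma_t-\Sigma_t=O(\delta)$. Lemma 6.6 bounds TV by $C(nm_*)^{1/2}\delta$. Choose $\delta$ to be a small multiple of $(nm_*)^{-1/2}$.

*Part (b).* Replace $V$ by $(1+\delta)^2V$. By (2.4), $\beta_0$ increases by at least $\delta V/3$.

On each day write $Z=Z'+Z''$, where $Z'$ is the linear interpolation of $Z$ over $M'=\lceil m_*^{1/2}\rceil$ equal subintervals. The bridge part $Z''$ is independent of $Z'$ and is $O(M'^{-1/2})$. Take $\tilde Z=Z'+(1+\delta)Z''$.

The law of $\tilde Z$ differs from that of $(1+\delta)Z$ only in the scale of $nM'r\ell$ independent normal variables. Hence $\mathcal K\le CnM'\delta^2$. By (6.1), $\tilde\Sigma_t-\Sigma_t=O(\delta M'^{-1/2})$. Lemma 6.6 gives

$$\mathrm{TV}(P_0,P_1)^2\le Cn\delta^2(m_*/M'+M')\le Cn\delta^2m_*^{1/2}.$$

Choose $\delta$ to be a small multiple of $n^{-1/2}m_*^{-1/4}$.

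*Part (c).* Use the alternative of part (a). We show that a small change in the shock can now hide almost all of its effect.

Since $\ell\ge r$, the matrix $Z_tZ_t^\top$ is almost surely invertible for almost every $t$. The process

$$\phi^0_t=-\{2(1-s)\}^{-1}(Z_tZ_t^\top)^{-1}Z_t$$

satisfies $I_r+2(1-s)\phi_t^0Z_t^\top=0$.

Fix $\varepsilon>0$. Set $\phi^0$ to zero wherever its norm exceeds a large constant, and extend it by zero before the start of the day. Then take its moving average over a short preceding interval. By dominated convergence, the truncation level and the interval can be chosen so that the resulting process $\phi$ satisfies

$$E\int_{k-1}^k|I_r+2(1-s)\phi_tZ_t^\top|^4dt\le\varepsilon^2.$$

This process is adapted and starts at zero, and both $\phi$ and $\dot\phi$ are bounded by a constant $C_\varepsilon$. We use the same construction on every day.

Put $F_t=\sum_jA_j(P_{j,t}(\Sigma))$, $g_t=F_t\phi_t$ and $\tilde Z=Z+\delta g$. Within each day, $F_t$ and $\dot F_t$ are $O(1)$.

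The law of a standard Brownian motion plus an adapted drift $\int u_t\,dt$ has divergence at most $\frac12E\int|u_t|^2dt$ from Wiener measure (Lehec, 2013, Proposition 1). Taking $u=\delta V^{-1/2}\dot g$ gives $\mathcal K\le C_\varepsilon n\delta^2$.

The difference $\tilde\Sigma-\Sigma$ solves the linear equation of (6.1), with maps $(1+\delta)A_j$, zero initial values and forcing term

$$\delta\operatorname{sym}\big[F_t\{I_r+2(1-s)\phi_tZ_t^\top\}\big]+\delta^2(1-s)g_tg_t^\top.$$

By (6.1) and the Cauchy–Schwarz inequality,

$$E\int_0^n|\tilde\Sigma_t-\Sigma_t|^2dt\le n(C\varepsilon\delta^2+C_\varepsilon\delta^4).$$

Take $\delta=C_1(nm_*)^{-1/2}$ with $C_1$ arbitrary. Lemma 6.6 gives

$$\mathrm{TV}(P_0,P_1)^2\le CC_1^2\varepsilon+C_\varepsilon(C_1^2+C_1^4)/m_*.$$

This is below $1/4$ if we choose first $\varepsilon$ small and then $m$ large. The coefficients differ by at least $\delta/C$, and $C_1$ is arbitrary, so (c) follows. ∎

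### 6.5 Proof of Corollary 4.1

Put $C_k=H\Psi_kH^\top+D$ and $G=E(\Psi_{n+1}\mid\mathcal F_n)-\Psi_n=O(1)$. Then

$$E(\Gamma_{n+1}\mid\mathcal F_n)=\Gamma_n+pUGU^\top,\qquad HGH^\top=\beta_0^H+\sum_j\beta_j^H(C_{n+1-j})-C_n.$$

By Lemma 6.3, $p^{-1}|\hat\Gamma_k-\Gamma_k|$ and $|\hat C_k-C_k|$ are $O(m^{-1/4})$. We also have $m_*^{-1/2}\le m^{-1/4}$. By Theorem 3.1(a), the term in braces in $\tilde\Gamma_{n+1}$ is therefore

$$HGH^\top+O_p\big(m^{-1/4}+n^{-1/2}m_*^{-1/4}\big).$$

The result follows from $\hat UH=U+O_p(m^{-1/4})$ in (6.7). ∎

## References

Bibinger, M., Hautsch, N., Malec, P. and Reiß, M. (2014). Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. *Annals of Statistics* 42, 1312–1346.

Föllmer, H. (1981). Calcul d'Itô sans probabilités. *Séminaire de Probabilités XV*, 143–150.

Gloter, A. (2007). Efficient estimation of drift parameters in stochastic volatility models. *Finance and Stochastics* 11, 495–519.

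Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics* 5, 225–242.

Gloter, A. and Yoshida, N. (2020). Adaptive and non-adaptive estimation for degenerate diffusion processes. arXiv:2002.10164.

Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. *Stochastic Processes and their Applications* 97, 147–170.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Processes and their Applications* 119, 2249–2276.

Kim, D. and Fan, J. (2019). Factor GARCH-Itô models for high-frequency data with application to large volatility matrix prediction. *Journal of Econometrics* 208, 395–417.

Kim, D., Song, X. and Wang, Y. (2020). Unified discrete-time factor stochastic volatility and continuous-time Itô models for combining inference based on low-frequency and high-frequency. arXiv:2006.12039.

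Kim, D. and Wang, Y. (2016). Unified discrete-time and continuous-time models and statistical inferences for merged low-frequency and high-frequency financial data. *Journal of Econometrics* 194, 220–230.

Kuk, A. Y. C. (1995). Asymptotically unbiased estimation in generalized linear models with random effects. *Journal of the Royal Statistical Society B* 57, 395–407.

Kukush, A., Markovsky, I. and Van Huffel, S. (2004). Consistent estimation in an implicit quadratic measurement error model. *Computational Statistics & Data Analysis* 47, 123–147.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 49, 885–899.

Li, J., Todorov, V. and Tauchen, G. (2016). Inference theory for volatility functional dependencies. *Journal of Econometrics* 193, 17–34.

Li, J. and Xiu, D. (2016). Generalized method of integrated moments for high-frequency data. *Econometrica* 84, 1613–1633.

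Li, Y., Liu, G. and Zhang, Z. (2022). Volatility of volatility: estimation and tests based on noisy high frequency data with jumps. *Journal of Econometrics* 229, 422–451.

Song, X. (2026). Network realized GARCH–Itô models: volatility spillovers with high-frequency identification. arXiv:2609.29515.

Song, X., Kim, D., Yuan, H., Cui, X., Lu, Z., Zhou, Y. and Wang, Y. (2021). Volatility analysis with realized GARCH-Itô models. *Journal of Econometrics* 222, 393–410.

Tao, M., Wang, Y., Yao, Q. and Zou, J. (2011). Large volatility matrix inference via combining low-frequency and high-frequency approaches. *Journal of the American Statistical Association* 106, 1025–1040.

Vetter, M. (2015). Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. *Bernoulli* 21, 2393–2418.
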